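# What survey propagation computes in the stochastic matching problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a finite bipartite graph whose left vertices are available independently. The survey propagation equations of Altarelli, Braunstein, Ramezanpour and Zecchina estimate the expected size $N$ of a maximum matching as if the graph had no loops, and they can have many solutions. We prove that every solution gives an upper bound on $N$. The smallest of these bounds, $\Phi^*$, satisfies $N\ge \exp[-2/(g-2)]\,\Phi^*$ if the girth is at least $g$. This holds for all sizes, degrees and probabilities, and the order $1/g$ of the error is optimal. We also give a version for graphs with short loops, and a deterministic fully polynomial approximation scheme for $\Phi^*$. In the two-stage problem, a first stage that maximizes the estimate based on $\Phi^*$ is nearly optimal at large girth. Optimizing jointly over the first stage and the solutions can instead lose a factor arbitrarily close to 2 at any girth.

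---

The cavity method is derived on trees, but the algorithms it produces are run on single instances, which have loops. In a few cases its output is known to keep a meaning on every instance. The Bethe approximation of the permanent is a lower bound [1], it can be computed efficiently [2], and its worst error is known, both in general [3] and as a function of the girth [4].

Optimization under uncertainty requires a different quantity: the average over the disorder of a ground state energy. For two-stage matching, Altarelli *et al.* [5, 6] estimated this average by equations of Survey Propagation (SP) type. Their justification was heuristic and concerned Poissonian random graphs. As they noted, the graph left by the first stage need not be of this kind, and the cavity equations can have several fixed points.

The rigorous results on this estimate are asymptotic. The matching number per vertex is continuous under local convergence of sparse graphs [7, 8], and on random graphs it is given by an extremal cavity solution [8]. These results give no error bound uniform in the degrees. General-purpose local algorithms cannot supply one, since with unbounded degrees no fixed radius gives even a constant-factor approximation [9]. Local algorithms that know the law of the instance have been shown to reach constant ratios [10], or ratios close to 1 with a radius depending on a degree bound [11].

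Here we ask what the SP equations compute on an arbitrary finite instance. We find that they always give a bound, and that the best bound has relative error $O(1/g)$ at girth $g$, with an absolute constant. The main step averages a nearly optimal matching of the universal cover along a martingale. The resulting violations of the matching constraints are orthogonal, and this removes all dependence on the degrees.

We first state the results and prove the two bounds. We then treat short loops and the computation of the best bound, and finally return to the first stage.

***The problem and its SP equations.*** Let $G=(L,R,E)$ be a finite simple bipartite graph, which in the two-stage problem is the graph left after the first stage. Each $l\in L$ is available ($t_l=1$) independently with probability $p_l\in\,]0,1]$, and we set $t_r=1$ for $r\in R$. Let $G_{\mathbf t}$ be the graph of available vertices, $\nu(\mathbf t)$ its matching number, and $N=N(G)=\mathbb E\,\nu(\mathbf t)$.

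The SP equations of [5], for unknowns in $[0,1]$, are
$$
U_{lr}=p_l\prod_{r'\in\partial l\setminus r}(1-H_{lr'}),\qquad H_{lr}=\prod_{l'\in\partial r\setminus l}(1-U_{l'r}).\tag{1}
$$
The expected number of unmatched available vertices is $\sum_lp_l+|R|-2N$. The SP energy is the same expression with $N$ replaced by
$$
\Phi(U,H)=\sum_l p_l\Big[1-\prod_{r\in\partial l}(1-H_{lr})\Big]+\sum_r\Big[1-\prod_{l\in\partial r}(1-U_{lr})-\sum_{l\in\partial r}U_{lr}H_{lr}\Big].\tag{2}
$$
The solutions of (1) form a compact set, which is nonempty by Brouwer's theorem. Let $\Phi^*$ be the minimum of $\Phi$ on this set. It corresponds to the solution of *highest* energy. Isolated vertices contribute to neither $N$ nor $\Phi$, so we discard them in the proofs.

**Theorem 1.** *On every instance $N\le\Phi^*$. If $G$ has no cycle shorter than $g$, where $g\ge4$ is even, then*
$$
\exp\Big(-\frac{2}{g-2}\Big)\,\Phi^*\le N\le\Phi^*.\tag{3}
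$$
*For each such $g$ there is an instance of girth $g$ with $N=\big(1-\frac1{6g-2}\big)\Phi^*$.*

The next result weights each loop by its probability of being realized. It is therefore also useful for dense graphs with small probabilities.

**Theorem 2.** *Take any instance and any integer $J\ge1$. Let $W_r$ be the expected number of unordered pairs of distinct non-backtracking walks in $G_{\mathbf t}$, each of length at most $J+1$, that start at $r$ and end at a common left vertex. Then*
$$
N\ge\Big(1-\frac{\sqrt2}{J}\Big)\Phi^*-\sum_{r\in R}\min(1,2W_r).
$$

**Theorem 3.** *For rational probabilities, the number $\Phi^*$ can be computed deterministically to relative error $\epsilon$, in time polynomial in the input length and $1/\epsilon$.*

***Working on the universal cover.*** Let $\pi:T\to G$ be the universal cover, with one tree for each component of $G$. Give every left vertex of $T$ its own independent variable $t_l$, with mean $p_{\pi(l)}$. We write $B(v,j)$ for the ball of radius $j$ in $T$, with $B(v,-1)=\emptyset$. Conditioning on a set of vertices means integrating out the variables outside it.

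We consider families of bounded measurable functions of $\mathbf t$ that are equivariant under the deck transformations of $\pi$.

- A *matching rule* is a family $x_e\ge0$ with $\sum_{e\ni v}x_e\le t_v$ at every vertex, almost surely.
- A *cover rule* is a family $y_v\ge0$ with $y_l+y_r\ge t_l$ on every edge, almost surely.

Their values are $\operatorname{val}x=\sum_e\mathbb E x_e$ and $\operatorname{val}y=\sum_v\mathbb Ey_v$. Such sums of expectations always run over one lift of each edge or vertex of $G$. By equivariance the choice of lifts does not matter, so
$$
\operatorname{val}x\le\sum_{(lr)}\mathbb E\big[x_{lr}(y_l+y_r)\big]=\sum_v\mathbb E\Big[y_v\sum_{e\ni v}x_e\Big]\le\operatorname{val}y.\tag{4}
$$
We call $\sum_{e\ni v}x_e$ the *load* of $v$.

***Bounding the average from above.*** We compare $G$ with its finite covers, a strategy used for partition functions in [12, 13].

**Lemma 1.** *Every cover rule satisfies $N\le\operatorname{val}y$.*

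*Proof.* Let $f$ be submodular on the subsets of $[k]$, and let $A$ contain each element independently with probability $p$. Adding the elements in order gives the standard inequality [14]
$$
\mathbb Ef(A)-f(\emptyset)\ge p\sum_{i=1}^k\big(f([i])-f([i-1])\big)=p\big(f([k])-f(\emptyset)\big).
$$
Thus replacing $k$ independent coins by one common coin cannot increase the mean of $f$.

Let $\tilde G$ be a $k$-fold cover of $G$, with independent availabilities. Its matching number is submodular in the set of available left vertices, being the rank function of a transversal matroid. Apply the inequality to one fibre at a time, conditionally on the others. At the end the configuration is lifted from $G$. Since matchings lift, $N(\tilde G)\ge kN(G)$.

Covers of arbitrarily large girth exist. Indeed, take the cover with fibre $\mathbb Z_2^E$ in which crossing $e$ flips coordinate $e$. A cycle in it projects to a closed non-backtracking walk that uses each edge an even number of times. The girth therefore at least doubles, and the construction can be repeated.

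Put $y^j_v=\mathbb E[y_v\mid B(v,j)]$, so that $y_v^j\to y_v$ in $L^1$. On a cover of girth greater than $2j+2$ these local functions can be evaluated, and $(t_l,y^j_l,y^j_r)$ has the same law as on $T$. Adding $(t_l-y^j_l-y^j_r)^+$ to one endpoint of each edge gives a fractional vertex cover of the available graph. Hence
$$
N(G)\le N(\tilde G)/k\le\operatorname{val}y+\sum_{(lr)}\mathbb E(t_l-y^j_l-y^j_r)^+ .
$$
The last sum tends to zero as $j\to\infty$. ∎

**Lemma 2.** *For every solution of (1) there is a cover rule of value $\Phi(U,H)$.*

*Proof.* On $T$, iterate in parallel the equations
$$
u_{lr}=t_l\prod_{r'\in\partial l\setminus r}(1-h_{lr'}),\qquad h_{lr}=\prod_{l'\in\partial r\setminus l}(1-u_{l'r}),\tag{5}
$$
starting from the constants $u^0=U$ and $h^0=H$. The iterate $u^j_{lr}$ depends on the first $j$ levels of the branch on the $l$ side of the edge. Likewise $h^j_{lr}$ depends on the first $j$ levels on the $r$ side.

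Each sequence is a martingale as these levels are revealed. For the first step this is (1). It then follows by induction, because the factors in (5) depend on disjoint branches. The limits $u,h\in[0,1]$ thus exist almost surely, satisfy (5), have means $U,H$, and depend only on their own branches. Define
$$
y_l=t_l\Big[1-\prod_{r\in\partial l}(1-h_{lr})\Big],\qquad y_r=1-\prod_{l\in\partial r}(1-u_{lr})-\sum_{l\in\partial r}u_{lr}h_{lr}.\tag{6}
$$
By (5), $y_r$ is the probability of at least two successes among independent coins with biases $u_{lr}$. Hence $y_r\ge u_{lr}(1-h_{lr})$ on every edge, while $y_l=t_l-u_{lr}(1-h_{lr})$. So $y$ is a cover rule. Independence of the branches gives $\operatorname{val}y=\Phi(U,H)$. ∎

The two lemmas prove $N\le\Phi^*$. With (4), Lemma 2 also shows that no matching rule has value above $\Phi^*$.

***Identifying the dominant solution.*** To approach $\Phi^*$ by matching rules, we adapt the zero-temperature argument of [8, 15]. For $z\ge3$, run the monomer-dimer recursion on $T$, starting from $Q^0=1$:
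$$
P^s_{lr}=1+\sum_{r'\in\partial l\setminus r}\frac z{Q^s_{lr'}},\qquad Q^{s+1}_{lr}=1+\sum_{l'\in\partial r\setminus l}\frac{z\,t_{l'}}{P^s_{l'r}}.\tag{7}
$$
All these numbers lie in $[1,1+|E|z]$. By induction, $Q^s$ is nondecreasing in $s$ and $P^s$ is nonincreasing in $s$. Similarly, $P^s$ is nondecreasing in $z$ and $Q^s/z$ is nonincreasing in $z$.

At step $s$ put $S_l=1+\sum_{r\in\partial l} z/Q^s_{lr}$ and $S_r=1+\sum_{l\in\partial r} zt_l/P^s_{lr}$, and define
$$
\hat x^s_{lr}=\frac{z\,t_l}{z+P^s_{lr}Q^s_{lr}}=\frac{z\,t_l}{Q^s_{lr}S_l},\qquad x^s_{lr}=\frac{z\,t_l}{z+P^s_{lr}Q^{s+1}_{lr}}=\frac{z\,t_l}{P^s_{lr}S_r}.\tag{8}
$$
Then $x^s\le\hat x^s$, and
$$
\sum_{r\in\partial l}\hat x^s_{lr}=t_l\Big(1-\frac1{S_l}\Big),\qquad\sum_{l\in\partial r}x^s_{lr}=1-\frac1{S_r}.\tag{9}
$$
So $x^s$ is a matching rule. As $s\to\infty$, both $x^s$ and $\hat x^s$ converge to a matching rule $x(z)$. Note that $x_{lr}(z)$ depends only on the *cluster* of $r$, that is, its connected component among the available vertices of $T$.

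**Lemma 3.** *As $z\to\infty$, $\operatorname{val}x(z)\to\Phi^*$.*

*Proof.* Take $s\to\infty$ first. As $z\to\infty$, monotonicity gives limits $P\to a\in[1,\infty]$ and $Q/z\to b\in[0,\infty[$, with
$$
a_{lr}=1+\sum_{r'\in\partial l\setminus r}1/b_{lr'},\qquad b_{lr}=\sum_{l'\in\partial r\setminus l}t_{l'}/a_{l'r}.
$$
The variables $u_{lr}=t_l\mathbf 1[a_{lr}<\infty]$ and $h_{lr}=\mathbf 1[b_{lr}=0]$ satisfy (5) and depend only on their own branches. Their means $(U,H)$ therefore solve (1), and (6) defines a $\{0,1\}$-valued cover rule of value $\Phi(U,H)$.

If $y_l=1$, then $t_l=1$ and some $b_{lr}$ vanishes, so $S_l\to\infty$. If $y_r=1$, then at least two of the $u_{lr}$ equal 1, so $S_r\to\infty$ and $b_{lr}>0$ for all $l\in\partial r$. By (9), the load tends to 1 wherever $y_v=1$. By (8), $x_{lr}(z)\to0$ wherever $y_l=y_r=1$.

By bounded convergence, both inequalities in (4) become equalities in the limit. Thus $\operatorname{val}x(z)\to\Phi(U,H)\ge\Phi^*$. We already know that $\operatorname{val}x(z)\le\Phi^*$. ∎

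***Bounding the average from below.*** We must now bring a matching rule from $T$ down to $G$, which requires making it local. Conditioning $x_{lr}$ on a ball around $l$ preserves the constraint at $l$ but breaks the one at $r$, and conversely. We alternate between the two centres and average over the radius. Conditioning on $t_l$ alone, our first step, is a known device in stochastic matching [16, 17].

**Lemma 4.** *Let $x$ be a matching rule and $J\ge1$ an integer. There are equivariant functions $\bar x_e\ge0$ and $Z_v$ with the following properties.*

1. *The functions $Z_v$ and $\bar x_e$, for $e\ni v$, depend only on $B(v,J)$.*
2. *$\mathbb E\bar x_e=\mathbb Ex_e$, and $\bar x_{lr}=0$ when $t_l=0$.*
3. *They satisfy*
$$
\sum_{e\ni v}\bar x_e\le1+Z_v,\qquad\sum_v\mathbb EZ_v^2\le\frac{\operatorname{val}x}{J^2}.\tag{10}
$$

*Proof.* For $e=(lr)$, the balls
$$
B(r,-1)\subset B(l,0)\subset B(r,1)\subset B(l,2)\subset\cdots
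$$
are nested. Let $M_j(e)$ be the conditional expectation of $x_e$ given the ball of radius $j$ in this list. This is a martingale, so its increments $D_j(e)=M_j(e)-M_{j-1}(e)$ satisfy
$$
\sum_{j\ge0}\mathbb ED_j(e)^2\le\mathbb Ex_e^2\le\mathbb Ex_e.\tag{11}
$$
Let $I_v$ be the set of $j\in\{0,\dots,J-1\}$ for which $v$ is *not* the centre. These are the odd $j$ for a left vertex and the even $j$ for a right vertex. Set
$$
\bar x_e=\frac1J\sum_{j=0}^{J-1}M_j(e),\qquad Z_v=\frac1J\sum_{j\in I_v}\sum_{e\ni v}D_j(e).
$$
Properties 1 and 2 are immediate, since every ball in the list with $j\ge0$ contains $l$.

For $j\notin I_v$, the sum $\sum_{e\ni v}M_j(e)$ is the conditional mean of the load of $v$ given $B(v,j)$. For $j\in I_v$, the sum $\sum_{e\ni v}[M_j(e)-D_j(e)]$ is its conditional mean given $B(v,j-1)$. Each is at most 1. Averaging over $j$ gives the first inequality in (10).

For the second, we show that the terms of $Z_v$ are pairwise orthogonal. Let $e=(vw)$ and $j\in I_v$. Then $D_j(e)$ depends only on $B(w,j)\subset B(v,j+1)$, and it has mean zero given $B(v,j-1)$. There are two cases.

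- If $j'>j$ is also in $I_v$, then $j'\ge j+2$. So $D_j(e)$ is determined by $B(v,j'-1)$, given which every $D_{j'}(e')$ with $e'\ni v$ has mean zero.
- For a fixed $j$, the sets $B(w,j)\setminus B(v,j-1)$ are disjoint as $w$ ranges over $\partial v$, because $T$ is a tree. The corresponding increments are therefore independent and centred given $B(v,j-1)$.

Each pair $(e,j)$ with $0\le j<J$ contributes to exactly one endpoint of $e$. Hence
$$
\sum_v\mathbb EZ_v^2=\frac1{J^2}\sum_e\sum_{j=0}^{J-1}\mathbb ED_j(e)^2,
$$
and (11) completes the proof. ∎

We can now prove the lower bound in (3). Take $J=g/2-1$. Given a configuration $\mathbf t$ on $G$, evaluate $\bar x$ and $Z$ on the lifted configuration $\mathbf t\circ\pi$. By equivariance, this defines numbers on the edges and vertices of $G$.

Since $2J<g$, the map $\pi$ is injective on each $B(v,J)$, so the lifted variables in that ball are independent. The conclusions of Lemma 4 therefore hold on $G$.

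By König's theorem, $G_{\mathbf t}$ has a vertex cover $C$ of size $\nu(\mathbf t)$. As $\bar x$ is supported on $G_{\mathbf t}$,
$$
\sum_e\bar x_e\le\sum_{v\in C}(1+Z_v)\le\nu(\mathbf t)+\Big(\nu(\mathbf t)\sum_vZ_v^2\Big)^{1/2}.
$$
Take expectations, use Cauchy–Schwarz and (10), and let $\operatorname{val}x\to\Phi^*$ by Lemma 3. We obtain
$$
\Phi^*-N\le\frac1J\sqrt{N\Phi^*}.\tag{12}
$$
If $N=0$, then $\Phi^*=0$. Otherwise write $\Phi^*/N=\exp(2\theta)$ with $\theta\ge0$. Then (12) gives $2\theta\le2\sinh\theta\le1/J=2/(g-2)$, which proves (3).

***Allowing short loops.*** To prove Theorem 2, apply Lemma 4 to $x=x(z)$. Write $\sigma_v=\sum_{e\ni v}\bar x_e$, and put
$$
x'_{lr}=\frac{\bar x_{lr}}{\max(1,\sigma_l,\sigma_r)}.
$$
This is a fractional matching of the available graph for every configuration, including the lifted ones. Markov's inequality gives $\sum_v\mathbb P[\sigma_v>1]\le2\operatorname{val}x$. Hence, by (10) and Cauchy–Schwarz,
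$$
\operatorname{val}x-\operatorname{val}x'\le\sum_v\mathbb E(\sigma_v-1)^+\le\sum_v\mathbb E\big[Z_v\mathbf 1[\sigma_v>1]\big]\le\frac{\sqrt2}J\operatorname{val}x.
$$

Since $x$ depends only on clusters, each $M_j(lr)$ depends only on the part of the cluster of $r$ inside the conditioning ball. The load of $x'$ at $r$ is thus a $[0,1]$-valued function of $\Lambda_r$, the part of that cluster in $B(r,J+1)$.

Let $\omega_r$ be the total variation distance between the laws of $\Lambda_r$ under independent and under lifted availabilities. In a bipartite graph no fractional matching exceeds the matching number, so
$$
N\ge\operatorname{val}x'-\sum_r\omega_r .
$$
It remains to show that $\omega_r\le2W_r$.

The vertices of $B(r,J+1)$ are the non-backtracking walks from $r$ of length at most $J+1$. Explore $\Lambda_r$ in a fixed breadth-first order. When a left vertex is queried, use the value of its image in $G$ if that image is new, and otherwise toss a fresh coin with the same bias. This generates the independent law.

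At the first disagreement with the lifted configuration, two queried walks end at the same $l\in L$, and all their earlier vertices are available in $G$. Let $w$ be the probability that both of these walks lie in $G_{\mathbf t}$. There are two possibilities.

- Either $t_l=1$. For this pair, the event has probability at most $w$.
- Or $t_l=0$ and the fresh coin of the later walk equals 1. Then $l$ does not occur earlier on either walk. Since the coin has bias $p_l$, the probability is again at most $w$.

Summing over pairs gives $\omega_r\le2W_r$. Letting $z\to\infty$ proves Theorem 2.

***Computing the best bound.*** Iterating (1) need not find the minimum of $\Phi$. To prove Theorem 3 we instead follow the laws of the messages (7), and we certify accuracy by a cover rule. At step $s$ put
$$
y_l=\frac{t_l\ln S_l}{\ln z},\qquad y_r=\min_{l\in\partial r}\frac{\ln Q^{s+1}_{lr}}{\ln z}.
$$
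Consider an edge $(lr)$ with $t_l=1$. We have $Q^{s+1}_{lr}\ge Q^s_{lr}\ge z/S_l$. For every other $l'\in\partial r$ we have $Q^{s+1}_{l'r}\ge z/P^s_{lr}\ge z/S_l$. So $y$ is a cover rule, and $\Phi^*\le\operatorname{val}y$ by (4) and Lemma 3.

Let $\delta^s_e=\ln(Q_e^{s+1}/Q_e^s)\ge0$. From (9), $Q^{s+1}_{lr}\le S_r$ and $(\ln S)/S\le1$, we get
$$
y_l\ln z\le1+\sum_{r\in\partial l}\hat x^s_{lr}\ln S_l,\qquad y_r\ln z\le1+\sum_{l\in\partial r}\big(\hat x^s_{lr}\ln Q^s_{lr}+\delta^s_{lr}\big).
$$
On available edges, (8) gives $\hat x^s\ln(S_lQ^s)=\hat x^s\ln(z/\hat x^s)\le\hat x^s\ln z+1$. It also gives $x^s\ge\hat x^s\exp(-\delta^s)\ge\hat x^s-\delta^s$. There are at most $2|E|$ vertices, so summing yields
$$
0\le\Phi^*-\operatorname{val}x^s\le\frac{3|E|}{\ln z}+2\sum_e\mathbb E\delta^s_e.\tag{13}
$$
The increments telescope: $\sum_s\delta^s_e\le\ln(1+|E|z)$. For $\epsilon\le1$, choose
$$
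z=2^{\lceil2|E|/\epsilon\rceil},\qquad K=\big\lceil|E|\ln(1+|E|z)/\epsilon\big\rceil.
$$
By (13), $\max_{s<K}\operatorname{val}x^s$ is then within $5\epsilon$ of $\Phi^*$.

To evaluate these values, note that the summands in (7) are independent, as are $t_l$, $P^s_{lr}$ and $Q^{s+1}_{lr}$. Their laws depend only on the step and on the edge of $G$. Form each sum one term at a time, rounding partial sums up to powers of $1+\gamma$.

An update does not amplify the largest error in the logarithms of its inputs, and its roundings add at most $|E|\gamma$. Since $x^s$ is 1-Lipschitz in $\ln P$ and in $\ln Q$, its value changes by at most $4K|E|^2\gamma$. We choose $\gamma$ to make this equal to $\epsilon$.

The rounded messages take polynomially many values, so their laws can be computed by successive convolutions. Total variation errors grow by a factor of at most $|E|$ in each of the $2K$ updates. Polynomially many bits for each probability therefore suffice. This gives additive error $O(\epsilon)$ in polynomial time.

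For relative error, let $\lambda=\sum_lp_l$. Then $1-\exp(-\lambda)\le N\le\Phi^*\le\lambda$, where the last inequality uses the cover rule $y_l=t_l$, $y_r=0$. If $\lambda\le\epsilon$, output $\lambda$. Otherwise $\Phi^*\ge\epsilon/2$, and additive error $\epsilon^2/2$ is enough. This proves Theorem 3.

***Choosing the first stage.*** In the two-stage problem, a matching $\mathbf x_1$ from a set $L_1$ into $R$ is fixed before the availabilities of a second set $L_2$ are known. Let $G[\mathbf x_1]$ be the graph between $L_2$ and the right vertices left free. The true objective and its estimate are
$$
F(\mathbf x_1)=|\mathbf x_1|+N(G[\mathbf x_1]),\qquad\hat F(\mathbf x_1)=|\mathbf x_1|+\Phi^*(G[\mathbf x_1]).
$$
Suppose that the graph between $L_2$ and $R$ has girth at least $g$. By Theorem 1, every maximizer of $\hat F$ attains at least a fraction $\exp[-2/(g-2)]$ of $\max F$. We do not claim that this maximizer can be found efficiently.

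Theorem 2 covers the random graphs of [5]. Take $n$ vertices and independent edges of probability at most $c/n$, with $c$ fixed. If $W_r>0$, then $r$ starts a path that closes into a cycle, with at most $2J+2$ edges in all. The expected number of these subgraphs is at most $\sum_{k\le2J+2}kc^k$, which is $o(\sqrt n)$ when $J$ is a small multiple of $\ln n$. With high probability, therefore,
$$
0\le\hat F(\mathbf x_1)-F(\mathbf x_1)\le O(n/\ln n)
$$
for all $\mathbf x_1$ and all $\mathbf p$ simultaneously. The reduced graph need not be Poissonian.

Maximizing $\hat F$ is a max-min problem. The objective used in [5, 6] instead minimizes the energy over $\mathbf x_1$ and the messages together, so it *maximizes* $|\mathbf x_1|+\Phi$ over the solutions of (1). The following example shows that its exact optimizer can be poor at any girth.

Take a $d$-regular graph with $m$ edges and large girth, and put $\eta=d^{-1/2}$. Its vertices become second-stage vertices with $p=1$. Its edges become right vertices $r_1,\dots,r_m$, each joined to its two endpoints. For each $i$, add a right vertex $r_i'$, a first-stage vertex adjacent to $r_i$ and $r_i'$, and a second-stage leaf at $r_i'$ with probability $1-\eta$.

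Matching the first stage to the $r_i$ gives $F=(2-\eta)m$. Matching it to the $r_i'$ admits the solution $U=1$, $H=0$, which predicts the value $2m$.

Now suppose that $\mathbf x_1$ leaves $k$ of the $r_i'$ free. Each of these contributes $1-\eta$ to (2) together with its leaf, and every term of (2) is at most 1. Thus
$$
|\mathbf x_1|+\Phi\le2m+2m/d-\eta k
$$
at every solution. A joint maximizer must then have $k\le2\eta m$. Its true value is at most $m+2m/d+k\le(1+4\eta)m$. Its ratio to the optimum is at most $(1+4\eta)/(2-\eta)$, which tends to $1/2$ as $d\to\infty$.

***Optimality and comparison with other bounds.*** We close with two senses in which Theorem 1 is optimal.

**(i)** *The order $1/g$ is attained.* Take a cycle $l_0r_1l_1\cdots l_{m-1}r_m$ with $m=g/2$. Set $p_{l_0}=1/2$ and $p_{l_i}=1$ for $i\ge1$, and attach to $r_1$ a leaf $l_*$ with probability $1/2$. The matching number is $m$ unless both $l_0$ and $l_*$ are absent, so $N=m-1/4$.

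Following (1) around the cycle in either direction gives $U=(1-H)/2$ and $H=(1-U)/2$ for the messages leaving $l_0$ and $r_1$. The solution is therefore unique, with $U=H=1/3$ for these messages.

In (2), the vertices $l_0$, $l_*$ and $r_1$ contribute $5/18$, $2/9$ and $1/3$. Each other left vertex contributes $7/9$, and each other right vertex $2/9$. Hence $\Phi^*=m-1/6$ and $N/\Phi^*=1-1/(6g-2)$, which completes the proof of Theorem 1. The best asymptotic constant in front of $1/g$ lies between $1/6$ and $2$; we have not determined it.

**(ii)** *No bound that is insensitive to covers is better.* A rule for $G$ is also a rule for any $k$-fold cover $\tilde G$, with $k$ times the value. By (4) and Lemmas 2 and 3, $\Phi^*(\tilde G)=k\Phi^*(G)$. Applying (3) to covers of growing girth gives
$$
\Phi^*(G)=\sup_{\tilde G}\frac{N(\tilde G)}{k}.
$$
Consequently, any general upper bound $\Psi$ on $N$ with $\Psi(\tilde G)\le k\Psi(G)$ satisfies $\Psi\ge\Phi^*$ on every instance. This includes the linear program in which $\mathbf t$ is replaced by its mean, and every bound that is a sum of vertex terms determined by the rooted universal cover with its probabilities.
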